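# A Short Proof of Exponential Convergence for Event-triggered Boundary Control of a Class of Reaction-Diffusion PDEs with Time-dependent Reactivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of a theorem of Rathnayake and Diagne on event-triggered backstepping control of a 1-D reaction-diffusion PDE under Robin actuation. The assumptions on the plant are theirs: the reactivity is bounded and uniformly analytic in time, and the Robin coefficient exceeds an explicit threshold. Under their condition on the trigger parameters, we obtain well-posedness, a uniform minimal dwell-time, and global exponential $L^2$-convergence at the same rate. The backstepping transformation is written as a power series in one Volterra operator, which removes both kernel PDEs. The dwell-time is obtained by completing a square, which removes the explicit estimates of the kernel derivatives and allows the two state weights in the trigger to be any positive numbers.

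## I. Introduction

An event-triggered controller holds its output until a state-dependent rule calls for a new value. Its analysis has two parts. One must show that the held input still drives the state to zero, and that the updates do not accumulate in finite time (*Zeno behavior*). The second part is usually settled by a positive lower bound on the time between updates, called a *minimal dwell-time*.

For ODEs, such a bound is obtained in [2] by following the ratio of the holding error to the state. The author of [3] adds a dynamic variable to the rule and includes it in the Lyapunov function. For constant-parameter reaction-diffusion PDEs, event-triggered boundary control is developed in [4] by small-gain arguments and in [5] with a dynamic trigger. Periodic, self-triggered and performance-barrier variants appear in [6], [7]. The recent abstract theory of [8] treats time-invariant systems with bounded control operators, so it does not cover the problem considered here.

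Integral transformations for parabolic equations with time-analytic coefficients go back to [9], and series kernels for time-dependent reactivity are given in [10]. Rathnayake and Diagne [1] combine such a kernel with a dynamic trigger. Their main result [1, Theorem 3] states that the closed loop has a unique solution, which converges exponentially to zero. The proof solves a direct and an inverse kernel PDE through a handbook formula. It then uses eight explicit kernel bounds to compute the trigger weights, and refers to a Riccati comparison in [5] for the dwell-time. We know of no other proof.

In this paper, we prove that theorem, under Assumptions 1 and 2 below, from two observations.

1. Let $(Jf)(x)=\frac{x}{2\varepsilon}\int_0^x f$, where $\varepsilon$ is the diffusivity, and let $E(t)=\exp\int_0^t\lambda$, where $\lambda$ is the reactivity. The backstepping transformation is the Taylor series $E(t+J)/E(t)$. Its inverse is the reciprocal series, and the target system follows from the identity $\varepsilon(Jf)''=\varepsilon Jf''+f$, valid when $f'(0)=0$.
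2. The ratio monitored by the trigger grows at a bounded speed for *any* positive weights. It is therefore enough to know that the control gain and three of its derivatives are bounded.

The controller, the trigger and the closing Lyapunov computation are those of [1], [5]. No result of those papers is assumed. Beyond elementary analysis, we use only the completeness of the eigenfunctions of a regular Sturm–Liouville problem.

Section II treats the transformation and the plant under a held input. Section III proves the dwell-time and convergence theorems. Section IV gives an example, and Section V concludes.

*Notation:* We write $\mathbb R_+=[0,\infty)$, $\mathbb N=\{0,1,\dots\}$ and $u[t]=u(\cdot,t)$. The norm of $L^2(0,1)$ is $\|\cdot\|$, and the supremum norm on $[0,1]$ is $\|\cdot\|_\infty$. As in [1], a *solution on* $[a,b]$ is a function in $C^0([a,b];L^2(0,1))\cap C^1([0,1]\times(a,b))$ that has $u[t]\in C^2([0,1])$ and satisfies the equations for $t\in(a,b]$. The time derivative at $b$ is one-sided, and this endpoint is omitted if $b=\infty$.

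## II. Continuous-time Backstepping Boundary Control

The plant is

$$u_t(x,t)=\varepsilon u_{xx}(x,t)+\lambda(t)u(x,t),\qquad u_x(0,t)=0, \tag{1}$$

for $0<x<1$, with $\varepsilon>0$ and $u[0]\in L^2(0,1)$. It is actuated through the value of $u_x(1,t)+qu(1,t)$. The two assumptions of [1] are in force throughout.

**Assumption 1.** There is $D>0$ such that $|\lambda^{(n)}(t)|\le D^{n+1}n!$ for all $n\in\mathbb N$ and $t\ge0$.

**Assumption 2.** $q>(D+\varepsilon)/(2\varepsilon)$.

Set

$$E(t)=e^{\int_0^t\lambda(\xi)d\xi},\qquad g_n=\frac{E^{(n)}}{n!\,E},\qquad h_n=\frac{E\,(1/E)^{(n)}}{n!}.$$

Then $g_0=h_0=1$ and $g_1=\lambda$, and the quotient rule gives

$$\dot g_n=(n+1)g_{n+1}-\lambda g_n. \tag{2}$$

The gain kernel is

$$K(x,y,t)=-\sum_{n\ge1}g_n(t)P_n(x,y),\qquad P_n(x,y)=\frac{x}{2\varepsilon\,(n-1)!}\Big(\frac{x^2-y^2}{4\varepsilon}\Big)^{n-1}. \tag{3}$$

This is the kernel in [1, (11)–(12)], because the function $F$ there equals $\dot E/\varepsilon$. The continuous-time feedback is

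$$U(t)=\int_0^1k(y,t)u(y,t)\,dy, \tag{4}$$

where

$$k(y,t)=r(t)K(1,y,t)+K_x(1,y,t),\qquad r(t)=q-\frac{\lambda(t)}{2\varepsilon}.$$

**Lemma 1.** For all $n\in\mathbb N$ and $t\ge0$, we have $|g_n(t)|,|h_n(t)|\le D^n$. The functions $k,k_t,k_y,k_{yy}$ are continuous on $[0,1]\times\mathbb R_+$ and bounded there in terms of $\varepsilon,q,D$. Moreover, $k_y(0,t)=0$.

*Proof:* As in [1, Lemma 2], apply Leibniz's rule to $\dot E=\lambda E$:

$$(n+1)g_{n+1}=\sum_{i=0}^n\frac{\lambda^{(i)}}{i!}\,g_{n-i}.$$

By induction, each of the $n+1$ terms has modulus at most $D^{n+1}$. This proves the bound on $g_n$, and replacing $\lambda$ by $-\lambda$ proves the bound on $h_n$.

By (2), $|\dot g_n|\le(n+2)D^{n+1}$. For complex $|x|,|y|\le2$, we have $|P_n|\le\varepsilon^{-1}(2/\varepsilon)^{n-1}/(n-1)!$. Hence the series for $K$ and $K_t$ converge uniformly for such $x,y$ and all $t\ge0$, with bounds depending only on $\varepsilon,D$. By Cauchy's estimates, the same holds on $[0,1]^2\times\mathbb R_+$ for each of their spatial derivatives. Finally, $r$ and $\dot r$ are bounded, and $K$ is even in $y$. ∎

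The backstepping transformation $T(t)$ and the operator $J$ act on $L^2(0,1)$ by

$$(T(t)f)(x)=f(x)-\int_0^xK(x,y,t)f(y)\,dy,\qquad (Jf)(x)=\frac{x}{2\varepsilon}\int_0^xf(y)\,dy.$$

**Proposition 1.** Let $u$ be a solution of (1) on $[a,b]$, and let $w[t]=T(t)u[t]$. Then $w\in C^0([a,b];L^2(0,1))$ and

$$\|w[t]-u[t]\|_\infty\le M\min\{\|u[t]\|,\|w[t]\|\},\qquad M:=\frac{D}{2\varepsilon}e^{\frac{D}{4\varepsilon}}. \tag{5}$$

For $t\in(a,b)$, it also holds that

$$w_t=\varepsilon w_{xx},\qquad w_x(0,t)=0, \tag{6}$$

$$w_x(1,t)+r(t)w(1,t)=u_x(1,t)+qu(1,t)-U(t). \tag{7}$$

*Proof:* The operator $J$ has kernel $P_1$, and $\frac{x}{2\varepsilon}\int_y^xP_n(z,y)\,dz=P_{n+1}(x,y)$. So $J^n$ has kernel $P_n$, and therefore

$$T(t)=\sum_{n\ge0}g_n(t)J^n,\qquad \|J^nf\|_\infty\le\frac{\|f\|}{2\varepsilon\,(4\varepsilon)^{n-1}(n-1)!}\quad(n\ge1). \tag{8}$$

By Lemma 1, the series $\sum g_nJ^n$ and $\sum h_nJ^n$ converge absolutely in operator norm, uniformly in $t$. In particular, $t\mapsto w[t]$ is continuous. Leibniz's rule for $E\cdot(1/E)=1$ gives $\sum_{i=0}^ng_ih_{n-i}=0$ for $n\ge1$, so the two series are inverse to each other. Thus

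$$w-u=\sum_{n\ge1}g_nJ^nu=-\sum_{n\ge1}h_nJ^nw.$$

Summing the bounds in (8) against $D^n$ gives (5).

Next, let $f\in C^2([0,1])$ with $f'(0)=0$. Then $Jf$ has the same two properties, and

$$\varepsilon(Jf)''=\frac x2f'+f=\varepsilon Jf''+f.$$

By induction,

$$\varepsilon(J^nf)''=\varepsilon J^nf''+nJ^{n-1}f,\qquad (J^nf)'(0)=0\qquad(n\ge1). \tag{9}$$

The bounds on $g_n,\dot g_n$, together with (8) and (9), show that the termwise series for $w_t$ and $w_{xx}$ converge locally uniformly on $[0,1]\times(a,b)$. So does the series for $w_x$, by integration from $x=0$. We may therefore differentiate termwise. This gives $w_x(0,t)=0$ and, by (1), (9) and (2),

$$w_t-\varepsilon w_{xx}=\sum_{n\ge0}\big(\dot g_n+\lambda g_n-(n+1)g_{n+1}\big)J^nu=0.$$

Finally, (3) gives $K(1,1,t)=-\lambda/(2\varepsilon)=r-q$. Hence

$$w_x(1,t)=u_x(1,t)+(q-r)u(1,t)-\int_0^1K_x(1,y,t)u(y,t)\,dy,$$

and adding $rw(1,t)$ gives (7). ∎

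**Remark 1.** The operators behind this proof are classical. The operator $t+J$ is an antiderivative followed by $t\partial_x+x/(2\varepsilon)$, the Galilean recursion operator of the heat equation [11]; see also [12] on nonlocal symmetries of that equation. Since $u/E$ solves the heat equation, (6) expresses the fact that $E(t+J)$ maps it to another solution. For constant $\lambda$, (8) reads $T=e^{\lambda J}$, a Bessel-kernel transmutation of Vekua–Erdélyi–Lowndes type [13].

### A. Emulation of the backstepping boundary control law

Between update times $t_j$ and $t_{j+1}$, the plant receives the held value of (4):

$$u_x(1,t)+qu(1,t)=U_j:=U(t_j). \tag{10}$$

With the input holding error $d(t):=U_j-U(t)$, relation (7) becomes

$$w_x(1,t)=-r(t)w(1,t)+d(t). \tag{11}$$

### B. Well-posedness issues

The following fact is standard. We include the proof because the trigger also needs the trace $u(1,\cdot)$ to be square integrable for $L^2$ data.

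**Theorem 1.** For any $u[t_j]\in L^2(0,1)$, $U_j\in\mathbb R$ and $b\in(t_j,\infty]$, the system (1), (10) has exactly one solution on $[t_j,b]$. Its trace $u(1,\cdot)$ is square integrable on every bounded subinterval of $(t_j,b)$.

*Proof:* The substitution $v=(u-U_j/q)/E$ gives $v_t=\varepsilon v_{xx}+p(t)$ with homogeneous boundary conditions, where $p=\lambda U_j/(qE)$. Every solution satisfies

$$\frac12\frac{d}{dt}\|v[t]\|^2+\varepsilon\|v_x[t]\|^2+\varepsilon q\,v^2(1,t)=p(t)\int_0^1v(x,t)\,dx.$$

Integrating in time proves the claim about the trace. The same identity with $p=0$, applied to the difference of two solutions, proves uniqueness.

For existence, use the orthonormal Sturm–Liouville basis $\phi_n=\nu_n\cos(\omega_nx)$ of $L^2(0,1)$. Here $\omega_n\tan\omega_n=q$, $n\pi<\omega_n<n\pi+\pi/2$ and $0<\nu_n\le\sqrt2$. Note that $\int_0^1\phi_n=q\phi_n(1)/\omega_n^2$. Let $a_n$ be the coefficients of $v[t_j]$, and put

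$$v[t]=\sum_{n\ge0}\Big(a_ne^{-\varepsilon\omega_n^2(t-t_j)}+b_n(t)\Big)\phi_n,\qquad b_n(t)=\frac{q\phi_n(1)}{\omega_n^2}\int_{t_j}^te^{-\varepsilon\omega_n^2(t-\xi)}p(\xi)\,d\xi.$$

On bounded time intervals, $b_n=O(\omega_n^{-4})$ and $\dot b_n=O(\omega_n^{-2})$. The sum is thus continuous in $L^2$ for $t\ge t_j$, and the series for $v,v_t,v_x,v_{xx}$ converge locally uniformly on $[0,1]\times(t_j,\infty)$. Termwise substitution shows that $v$ is a solution. ∎

## III. Event-triggered Boundary Control

**Definition 1** ([1, Definition 1]). Fix $\eta,\gamma,\rho,\beta_1,\beta_2>0$ and $m(0)>0$. The input is (10), with event times $t_0=0$ and

$$t_{j+1}=\inf\{t>t_j:\ d^2(t)>\gamma m(t)\}. \tag{12}$$

The variable $m$ is continuous, and between events it obeys

$$\dot m=-\eta m-\rho d^2+S,\qquad S(t):=\beta_1\|u[t]\|^2+\beta_2u^2(1,t). \tag{13}$$

As usual, (12) is evaluated along the trajectory on which $U_j$ remains held. If the set is empty, then $t_{j+1}=\infty$ and no further event occurs.

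**Lemma 2.** There is a constant $C$, depending only on $\varepsilon,q,D,\beta_1,\beta_2$, such that every solution of (1), (10) satisfies

$$|\dot d|\le C\big(|d|+\sqrt S\big)\qquad\text{for }t>t_j. \tag{14}$$

*Proof:* Differentiate (4) and integrate by parts twice, using $u_x(0,t)=k_y(0,t)=0$:

$$-\dot d=\int_0^1(k_t+\lambda k+\varepsilon k_{yy})u\,dy+\varepsilon k(1,t)u_x(1,t)-\varepsilon k_y(1,t)u(1,t).$$

By (10), $u_x(1,t)=d+U-qu(1,t)$. Lemma 1 therefore bounds $|\dot d|$ by a constant times $|d|+\|u[t]\|+|u(1,t)|$. This gives (14), since $\beta_1,\beta_2>0$. ∎

**Theorem 2.** Let Assumptions 1 and 2 hold, and let the parameters in Definition 1 be any positive numbers. For every $u[0]\in L^2(0,1)$, the closed-loop system has a unique solution for all $t\ge0$. That is, $u\in C^0(\mathbb R_+;L^2(0,1))$ solves (1), (10) on each $[t_j,t_{j+1}]$, and (12), (13) hold. Moreover, $m(t)>0$ for all $t\ge0$, and

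$$t_{j+1}-t_j\ge\tau:=\frac{\gamma}{\gamma(2C+\eta+\gamma\rho)+C^2}. \tag{15}$$

The constant $\tau$ does not depend on $u[0]$ or $m(0)$.

*Proof:* Suppose the solution has been determined up to $t_j$, with $m(t_j)>0$. Hold $U_j$ for all $t\ge t_j$. Theorem 1 determines $u$ and shows that $S$ is locally integrable on $[t_j,\infty)$, so (13) determines $m$. Both $d$ and $m$ are continuous for $t\ge t_j$ and $C^1$ for $t>t_j$.

Since $d(t_j)=0<m(t_j)$, rule (12) gives $t_{j+1}>t_j$, and $d^2\le\gamma m$ on $[t_j,t_{j+1})$. Hence $\dot m\ge-(\eta+\gamma\rho)m$ there. So $m$ stays positive, including at $t_{j+1}$ when this time is finite.

Put $\psi=d^2/m\in[0,\gamma]$ and $z=|d|\sqrt S/m$. By (13) and (14), on $(t_j,t_{j+1})$,

$$\begin{aligned}\dot\psi&=\frac{2d\dot d}{m}+\eta\psi+\rho\psi^2-z^2\\&\le(2C+\eta+\rho\psi)\psi+2Cz-z^2\\&\le\gamma(2C+\eta+\gamma\rho)+C^2=\frac\gamma\tau .\end{aligned} \tag{16}$$

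If $t_{j+1}$ is finite, continuity gives $\psi(t_{j+1}^-)=\gamma$. As $\psi(t_j)=0$, (15) follows. By induction, the solution is uniquely determined on consecutive intervals of length at least $\tau$, and these cover $\mathbb R_+$. ∎

**Remark 2.** Following such a ratio is the method of [2], [3], [5]. In [5], one first estimates $2d\dot d\le d^2+\dot d^2$ and then takes the weights large enough to cancel the state terms in $\dot d^2$. For this reason, [1] computes explicit constants $\alpha_1,\alpha_2>0$ and sets $\beta_i=\alpha_i/(\gamma(1-\sigma))$ with $\sigma\in(0,1)$. In (16), the term $-z^2$ absorbs the state terms whatever the value of $C$.

**Theorem 3.** Let Assumptions 1 and 2 hold, and let $\gamma,\eta,\beta_1,\beta_2>0$. Set $\rho=\varepsilon\kappa B/2$, where $B,\kappa>0$ satisfy

$$\varepsilon B\Big(\min\Big\{q-\frac{D}{2\varepsilon}-\frac12,\ \frac12\Big\}-\frac1{2\kappa}\Big)>2\beta_2+2c,\qquad c:=\beta_1(1+M)^2+2\beta_2M^2. \tag{17}$$

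Then, for every $u[0]\in L^2(0,1)$ and $m(0)>0$, the closed-loop system has a unique solution, and for all $t\ge0$,

$$\|u[t]\|\le(1+M)\Big((1+M)^2\|u[0]\|^2+\frac{2m(0)}B\Big)^{1/2}e^{-\varrho t}, \tag{18}$$

where $\varrho=\min\{\varepsilon/4-c/B,\ \eta/2\}>0$.

*Proof:* Theorem 2 gives existence, uniqueness and $m>0$. Since $r\ge q-D/(2\varepsilon)$, condition (17) implies

$$\varepsilon B\Big(r-\frac12-\frac1{2\kappa}\Big)>2\beta_2,\qquad \frac{\varepsilon B}4>c. \tag{19}$$

Let $V=\frac B2\|w\|^2+m$, and write $w_1=w(1,t)$. Between events, (6), (11) and (13) give

$$\dot V=-\varepsilon B\|w_x\|^2-\varepsilon Br\,w_1^2+\big(\varepsilon B\,d\,w_1-\rho d^2\big)+S-\eta m.$$

We use three inequalities:

$$\|w_x\|^2\ge\tfrac14\|w\|^2-\tfrac12w_1^2,\qquad \varepsilon B\,d\,w_1-\rho d^2\le\frac{\varepsilon B}{2\kappa}w_1^2,\qquad S\le2\beta_2w_1^2+c\|w\|^2.$$

The first follows by expanding $\|w_x+xw/2\|^2\ge0$ and integrating the cross term by parts. The second is Young's inequality. The third follows from (5), which gives $\|u\|\le(1+M)\|w\|$ and $|u(1,t)|\le|w_1|+M\|w\|$. With (19), they yield

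$$\dot V\le-\Big(\varepsilon B\Big(r-\frac12-\frac1{2\kappa}\Big)-2\beta_2\Big)w_1^2-\Big(\frac{\varepsilon B}4-c\Big)\|w\|^2-\eta m\le-2\varrho V.$$

The function $V$ is continuous, and each bounded interval contains finitely many events. Hence $V(t)\le e^{-2\varrho t}V(0)$. Estimate (18) follows from $m>0$, $\|u[t]\|\le(1+M)\|w[t]\|$ and $\|w[0]\|\le(1+M)\|u[0]\|$. ∎

**Remark 3.** Since $4M^2=\frac{D^2}{\varepsilon^2}e^{D/(2\varepsilon)}$, condition (17) is exactly [1, (66)], and $\varrho$ is exactly the rate [1, (83)]. By Assumption 2, the condition can always be met by taking first $\kappa$ and then $B$ large. The weights prescribed in [1] are positive, so Theorems 2 and 3 and Corollary 1 of [1] are special cases of Theorems 2 and 3 above.

## IV. Numerical Example

Take the plant simulated in [1], with $\varepsilon=1$, $\lambda(t)=3/(1+t)$ and $q=D=3$, and let $\gamma=\eta=1$. The design there uses $\beta_1\approx6.0\times10^6$, $\beta_2\approx7.9\times10^3$ and $\rho\approx8.4\times10^8$.

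Theorem 3 also admits $\beta_1=\beta_2=1$. In that case $M=\frac32e^{3/4}<3.18$ and $c<38$. For $\kappa=2$ and $B=400$, the left side of (17) is $100$ and the right side is below $78$. Thus $\rho=400$ guarantees convergence at a rate $\varrho>0.15$. This calculation checks the hypotheses only, and does not compare the numbers of events under the two choices.

## V. Conclusion

We have reproved the well-posedness, dwell-time and convergence results of [1] under the same assumptions and with the same decay rate. One commutation identity replaces the two kernel PDEs. One completed square replaces the explicit derivative estimates and the Riccati comparison, and it shows that the weights $\beta_1,\beta_2$ need only be positive.
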